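# VARIANCE OF QUADRATURE OVER COUPLED UNIONS OF SCRAMBLED NETS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yue (1999) bounded the variance of quadrature over a union of two scrambled nets, with orders that hold for any dependence between the two scrambles. This paper asks what the best dependence can achieve when every net is a $(0,m,s)$-net and keeps exactly the law given by Owen's nested scrambling. First, we treat two nets. If their sizes differ, no coupling improves Yue's order. For equal sizes and $s=1$, the best order over integrands with three continuous derivatives is exactly $n^{-6}$, compared with $n^{-5}$ for local antithetic sampling. For two Faure nets with $s\ge3$ and infinitely many $n$, a quadratic integrand has variance at least $cn^{-3}(\log n)^{-2}$ under every coupling. Second, we show that a fixed number of nets removes these barriers. For $s=1$ and each $q$, three nets can be coupled to give variance $O(n^{-2q-1})$ on $C^q$, which is optimal among all randomized methods. For $s\ge2$, $2^{s+1}$ copies of any $(0,m,s)$-net can be coupled so that the variance decays faster than every power of $n$ on $C^\infty$. The couplings do not depend on the integrand.

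*Key words and phrases:* Antithetic variates, coupling, integration, joint mixability, quasi-Monte Carlo.

## 1. Introduction

Let $I=\int_{[0,1)^s}f(x)\,dx$ be estimated by the average $\hat I_n$ of $f$ over $n$ random points. If the points form a scrambled $(0,m,s)$-net, then $\hat I_n$ is unbiased. Its variance is $o(n^{-1})$ for square integrable $f$ and $O(n^{-3}(\log n)^{s-1})$ for smooth $f$ (Owen (1995, 1997a,b)).

Yue (1999) studied the union of two scrambled nets with sizes of order $b^{m_0}\ge b^{m_1}$. If $m_1=(1-\alpha)m_0+O(1)$ and $f$ is smooth, his Theorem 4 gives
$$\mathrm{Var}(\hat I_n)=O\big(n^{-3+\alpha}(\log n)^{(s-1)1_{\alpha<1}}\big)\tag{1.1}$$
for any dependence between the scrambles. He also computed the variance under two particular dependences, independent and simultaneous scrambling, and found numerically that the choice can matter a good deal. Yue and Mao (1999) and Gerber (2015) went on to treat initial segments of arbitrary length of one scrambled sequence.

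Other dependences can change the order. For $s=1$, the antithetic stratified rule of Haber (1967) is a union of two scrambled nets, and it has variance $O(n^{-5})$. The box folding of Owen (2008) is a union of $2^s$ scrambled nets, and it has variance $O(n^{-3-2/s}(\log n)^{s-1})$. These are the best published orders known to us for a bounded number of scrambled nets. Higher orders have been reached with other estimators, such as stochastic quadrature formulas (Haber (1969)), digit interlacing (Dick (2011)) and control variates (Chopin and Gerber (2024)).

How far can (1.1) be improved through the dependence alone? Is antithetic sampling the best use of two nets? Does every fixed number of nets have a limiting order? We answer these questions for $(0,m,s)$-nets, except that the best order for two nets of equal size is not fully determined when $s\ge2$. The last two answers are negative.

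Section 2 gives definitions and two known results. Section 3 treats two nets. For equal sizes and $s=1$, skewness forces variance at least $cn^{-6}$ whenever $f\in C^3$ and $f'(0)\ne f'(1)$, and one coupling attains $O(n^{-6})$ on all of $C^3$. For unequal sizes, (1.1) is sharp under every coupling. Section 4 shows that three nets attain the optimal order on $C^q$ when $s=1$. It also shows that $2^{s+1}$ nets attain every polynomial order, for sufficiently smooth integrands, when $s\ge2$. Section 5 shows that no coupling of two Faure nets with $s\ge3$ improves the exponent 3. Section 6 discusses what remains open.

## 2. Preliminaries

An integer base $b\ge2$ is fixed, and we write $N=b^m$ and $h=1/N$. The space $C^q$ consists of the functions with continuous derivatives up to order $q$ on the closed unit cube. Its norm $\|f\|_{C^q}$ is the largest of the supremum norms of $f$ and these derivatives. For a random variable, $\|X\|_a=(E|X|^a)^{1/a}$. The letters $c$ and $C$ denote positive constants that depend neither on $m$ nor on the nets or the coupling.

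### 2.1. Scrambled nets and their couplings

An elementary interval is a product of intervals of the form $[jb^{-k},(j+1)b^{-k})$. A $(0,m,s)$-net is a set of $N$ points $a_i\in[0,1)^s$ with one point in each elementary interval of volume $h$. Let $a_{irk}$ be the $k$th digit of the $r$th coordinate of $a_i$.

Attach an independent uniform permutation of $\{0,\dots,b-1\}$ to each coordinate $r$ and each finite string of digits. A permutation attached to a string of length $k-1$ has *level* $k$. The *scrambled version* $\{x_i\}$ of the net has digits $x_{irk}$, obtained by applying to $a_{irk}$ the permutation attached to $r$ and $(a_{ir1},\dots,a_{ir,k-1})$. It is almost surely a $(0,m,s)$-net, and each $x_i$ is uniform (Owen (1995)).

In any one coordinate, the first $m$ digits distinguish the points of the net. Therefore
$$x_i=z_i+hu_i/2,\tag{2.1}$$
where $z_i$ is the center of the elementary cube of side $h$ containing $x_i$. The *offsets* $u_i$ are independent, uniform on $[-1,1]^s$, and independent of $z=(z_1,\dots,z_N)$. The labeling of the points is immaterial, so for $s=1$ we take $z_i=(i-1/2)h$.

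A *coupled union* of nets $P_1,\dots,P_p$ consists of $p$ random point sets on one probability space, the $j$th having the law of the scrambled version of $P_j$. The estimate $\hat I_n$ averages $f$ over all $n$ points, counted with multiplicity. Write $S(f)=\sum_i[f(x_i)-I]$ for one scrambled net, and $S_j=S_j(f)$ for the $j$th. Then $\hat I_n$ is unbiased and
$$\mathrm{Var}(\hat I_n)=n^{-2}\|S_1+\dots+S_p\|_2^2.\tag{2.2}$$
By the Cauchy–Schwarz inequality, this is at most $p$ times the variance under independent scrambling. Every coupling thus retains, up to the factor $p$, the usual guarantees for square integrable $f$.

### 2.2. Two results on moments

Let $f_s(x)=\prod_{r=1}^s(x^r-1/2)$. The first result is due to Owen (1997b).

**Proposition 1.** *For a scrambled $(0,m,s)$-net, $v_s(m)=\|S(f_s)\|_2^2$ is positive and depends only on $b,s,m$. Moreover $v_s(m)\sim cm^{s-1}b^{-m}$ as $m\to\infty$.*

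This can be read from (3.16), (3.17) and Section 5 of Yue (1999). They express $v_s(m)$ as a constant times $b^m\sum_{k>m-s}\Gamma_{m-k}\binom{k+s-1}{s-1}b^{-2k}$, where the gains $\Gamma_j\ge0$ do not depend on $m$ and equal 1 for $j<0$.

The second result is hypercontractivity on finite product spaces (O'Donnell (2014), Chapter 10).

**Proposition 2.** *Let $X$ be a finite or uniformly convergent sum of functions, each depending on at most $d$ of the scrambling permutations. Then $\|X\|_a\le C(a,b,d)\|X\|_2$ for every $a\ge2$.*

## 3. Variance over a Coupled Union of Two Nets

Two errors with the same law can cancel only if that law is nearly symmetric.

**Lemma 1.** *If $S_1$ and $S_2$ both have the law of $S$, and $0<\|S\|_4<\infty$, then*
$$\|S_1+S_2\|_2\ge\frac{2|ES^3|}{3\|S\|_4^2}.$$

**Proof.** We have $2ES^3=E[(S_1+S_2)(S_1^2-S_1S_2+S_2^2)]$. The second factor has $L^2$ norm at most $3\|S\|_4^2$. ∎

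### 3.1. One-dimensional case

Let $s=1$ and $\psi(t)=t^2-1/3$. For $f\in C^3$, the error $S$ is the sum of the independent variables
$$\xi_i=f(x_i)-Ef(x_i)=\frac h2f'(z_i)u_i+\frac{h^2}8f''(z_i)\psi(u_i)+O(h^3).\tag{3.1}$$
The remainders are independent and have mean zero.

**Theorem 1.** *Let $f\in C^3$ with $f'(0)\ne f'(1)$. For all large $m$, every coupled union of two $(0,m,1)$-nets satisfies $\mathrm{Var}(\hat I_n)\ge cn^{-6}$, where $c>0$ depends only on $f$.*

**Proof.** Since $Eu_i^3=0$ and $Eu_i^2\psi(u_i)=4/45$, (3.1) gives
$$E\xi_i^3=\frac{h^4}{120}f'(z_i)^2f''(z_i)+O(h^5).$$
Summing over $i$,
$$ES^3=\frac{h^3}{360}\,[f'(1)^3-f'(0)^3]+O(h^4).$$
Also $|\xi_i|=O(h)$, so $\|S\|_4^2=O(h)$. Lemma 1 gives $\|S_1+S_2\|_2\ge ch^2$, and (2.2) finishes the proof. ∎

We now construct a coupling that attains this order. Put
$$L(u)=\frac h2\sum_if'(z_i)u_i,\qquad Q(u)=\frac{h^2}8\sum_if''(z_i)\psi(u_i),\qquad u\in[-1,1]^N.$$
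Antithetic sampling uses the offsets $u$ and $-u$. It cancels $L$ and leaves $2Q$, which has size $h^{3/2}$. Before changing the sign, we shall move $u$ along a volume-preserving flow that increases $L$ by nearly $2Q$, for all $f$ at once.

A smooth vector field $X=\sum_iX_i\partial_i$ is *tangential* if $X_i=0$ whenever $u_i=\pm1$. For such a field $E\,\mathrm{div}X=0$. If also $\mathrm{div}X=0$, its flow preserves the uniform distribution on the cube.

For tangential $X$ and $Z$, let $X\wedge Z$ be the field with $i$th component $\sum_{k\ne i}\partial_k(X_iZ_k-Z_iX_k)$. This field is tangential. By antisymmetry it has zero divergence, and
$$(X\wedge Z)\phi=\mathrm{div}\,[(X\phi)Z-(Z\phi)X].\tag{3.2}$$

Let $B$ be a set of $K$ indices. In the following definitions, all polynomials have degrees and coefficients bounded independently of $m$ and $B$.

- An *additive function* has the form $\sum_{i\in B}\phi_i(u_i)$ with polynomials $\phi_i$.
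- A *regular function* is a fixed smooth function of a bounded number of averages $\phi/K$, with each $\phi$ additive.
- A *regular field* is a sum of boundedly many fields $K^{-1}G\sum_{i\in B}w_i(u_i)\partial_i$, where $G$ is regular and the $w_i$ are polynomials vanishing at $\pm1$.

**Lemma 2.** *Let $X,X'$ be regular fields, and let $\phi,\eta$ be additive with $E\eta=0$. Then*
$$\|(X\wedge X')\phi\|_4=O(K^{-1/2}),\qquad\|(X\wedge\eta X')\phi\|_2=O(1),\qquad\|\mathrm{div}(\eta X')\|_2=O(1).$$

**Proof.** The function $X\phi$ is regular, hence bounded. By the chain rule, $XG=O(1/K)$ for regular $G$. The variables $w_i'(u_i)$ are independent and bounded with mean zero, so $\|\mathrm{div}X\|_4=O(K^{-1/2})$. The same statements hold for $X'$. Expanding (3.2) now gives the first bound.

The other two follow from $\|\eta\|_4=O(K^{1/2})$ and the identities
$$(X\wedge\eta X')\phi=\eta\,(X\wedge X')\phi+(X\phi)(X'\eta)-(X'\phi)(X\eta),\qquad\mathrm{div}(\eta X')=\eta\,\mathrm{div}X'+X'\eta.\quad∎$$

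The next proof uses a hierarchy of blocks, as in Komlós, Major and Tusnády (1975), and dual vector fields of the kind familiar from Malliavin calculus.

**Theorem 2.** *For each $m$ there is a coupled union of two $(0,m,1)$-nets such that*
$$\mathrm{Var}(\hat I_n)\le C\|f\|_{C^3}^2\,n^{-6}\quad\text{for all }f\in C^3,$$
*where $C$ depends only on $b$.*

**Proof.** We may assume that $m$ is large and $\|f\|_{C^3}\le1$. Let $K_0=b^{\lceil m/2\rceil}$. For each $K=K_0,bK_0,\dots,N$, divide $\{1,\dots,N\}$ into consecutive blocks of size $K$. The blocks form a tree whose leaves have size $K_0$. Below, $K$ denotes the size of the block $B$, and $z_B$ is the mean of its centers.

*Step 1: fields on one block.* For $i\in B$ put $e_i=(e_i^0,e_i^1)^T=(1,(z_i-z_B)/(Kh))^T$. With $w(t)=\frac32(1-t^2)$, define
$$\Lambda_B^j=\sum_{i\in B}e_i^ju_i\quad(j=0,1),\qquad G_B=\frac1K\sum_{i\in B}w(u_i)e_ie_i^T.$$
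Then $EG_B=\mathrm{diag}(1,(1-K^{-2})/12)$.

Fix a smooth matrix function $\Psi$ with $\Psi(G)=G^{-1}$ on an open neighborhood of $\mathrm{diag}(1,1/12)$. Let $\Omega$ be the open set of $u$ for which every $G_B$ lies in that neighborhood. Hoeffding's inequality gives $P(\Omega^c)\le CNe^{-c\sqrt N}$.

Define
$$X_B^j=\frac1K\sum_{i\in B}w(u_i)\,[\Psi(G_B)e_i]^j\,\partial_i,\qquad Y_B=\sum_{i\in B}\frac{u_i^3-u_i}3\,\partial_i,\qquad W_B=\sum_{j=0}^1(Y_B\Lambda_B^j)X_B^j.$$
The fields $X_B^j$ and $Y_B/K$ are regular. Each $Y_B\Lambda_B^j$ is additive with mean zero, and $\mathrm{div}Y_B=\sum_{i\in B}\psi(u_i)$. On $\Omega$ we have $X_B^j\Lambda_B^k=\delta_{jk}$, and hence $(Y_B-W_B)\Lambda_B^k=0$.

*Step 2: the flow.* For a leaf put $Z_B=Y_B-W_B$. For any other block, with children $B'$, put
$$Z_B=\sum_{B'}W_{B'}-W_B=(Y_B-W_B)-\sum_{B'}(Y_{B'}-W_{B'}).$$
Each $\Lambda_B^k$ is a linear combination of the $\Lambda_{B'}^j$, so $Z_B\Lambda_B^k=0$ on $\Omega$ in both cases. By (3.2),
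$$(X_B^1\wedge Z_B)\Lambda_B^0=0,\qquad(X_B^1\wedge Z_B)\Lambda_B^1=\mathrm{div}Z_B\qquad\text{on }\Omega.\tag{3.3}$$
Let $\Phi_t$ be the flow of
$$V=\sum_B\frac1{2K}\,X_B^1\wedge Z_B.$$
Give the first net the offsets $u$ and the second net the offsets $-\Phi_1(u)$. Both vectors are uniform on the cube, and the construction does not involve $f$.

Differentiating $[(2t-1)Q-L](\Phi_tu)$ in $t$ and using (3.1), we obtain
$$S_1+S_2=\int_0^1[\,2Q-VL+(2t-1)VQ\,](\Phi_tu)\,dt$$
up to a remainder of $L^2$ norm $O(h^{5/2})$. Since $\Phi_t$ preserves the uniform distribution, it is enough to prove
$$\|VQ\|_2=O(h^2),\qquad\|VL-2Q\|_2=O(h^2).\tag{3.4}$$

*Step 3: estimates.* Let $\phi_B$ be additive on $B$. By (3.2), the variables $(X_B^1\wedge Z_B)\phi_B$ have mean zero, and they are independent over blocks of the same size. A field that is regular on a child of $B$ is regular on $B$. Lemma 2 therefore gives
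$$\Big\|\sum_{|B|=K}(X_B^1\wedge Z_B)\phi_B\Big\|_2=\begin{cases}O(N^{1/2}),&K=K_0,\\O((N/K)^{1/2}),&K>K_0.\end{cases}\tag{3.5}$$
The part of $Q$ involving $B$ is $h^2$ times an additive function. Thus $\|VQ\|_2\le Ch^2\sum_KN^{1/2}/K=O(h^2)$.

By Taylor's theorem, the part of $L$ involving $B$ is
$$\frac h2f'(z_B)\Lambda_B^0+\frac{Kh^2}2f''(z_B)\Lambda_B^1+K^2h^3\phi_B$$
with $\phi_B$ additive. Hence (3.3) gives, on $\Omega$,
$$VL=\frac{h^2}4\sum_Bf''(z_B)\,\mathrm{div}Z_B+\frac{h^3}2\sum_BK\,(X_B^1\wedge Z_B)\phi_B.\tag{3.6}$$
Both sides are bounded everywhere by a fixed power of $N$, so $\Omega^c$ makes no difference to (3.4). By (3.5), the last term has $L^2$ norm at most
$$Ch^3\Big[K_0N^{1/2}+\sum_K(KN)^{1/2}\Big]=O(h^2).$$

Let $B^+$ be the parent of $B$, and read $f''(z_{B^+})$ as 0 for the root. The first sum in (3.6) equals
$$\sum_{|B|=K_0}f''(z_B)\sum_{i\in B}\psi(u_i)+\sum_B[f''(z_{B^+})-f''(z_B)]\,\mathrm{div}W_B.$$
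The first part differs from $8Q/h^2$ by $O(K_0hN^{1/2})=O(1)$ in $L^2$. In the second part, the coefficients are $O(Kh)$. The variables $\mathrm{div}W_B$ have mean zero, have $L^2$ norm $O(1)$ by Lemma 2, and are independent for each $K$. So the second part has norm at most $C\sum_KKh(N/K)^{1/2}=O(1)$. This proves (3.4). ∎

**Remark 1.** Theorem 1 applies to $f(x)=x^2$, and it allows the coupling to depend on $f$. Neither more smoothness nor knowledge of the integrand improves the order in Theorem 2.

### 3.2. Multidimensional case

The first coordinates of a scrambled $(0,m,s)$-net form a scrambled $(0,m,1)$-net. Theorem 1 therefore gives the lower bound $cn^{-6}$ for two nets of equal size in every dimension, with $f(x)=(x^1)^2$. For unequal sizes there is a simpler and stronger obstruction.

**Theorem 3.** *Let $s\ge1$ and $f=f_s$. For all large $m_0$ and all $m_1<m_0$, every coupled union of a $(0,m_0,s)$-net and a $(0,m_1,s)$-net satisfies*
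$$\mathrm{Var}(\hat I_n)\ge c\,n^{-2}(1+m_1)^{s-1}b^{-m_1},$$
*where $c$ depends only on $b$ and $s$. If $m_1=(1-\alpha)m_0+O(1)$, this is the order in (1.1).*

**Proof.** By Proposition 1, $v_s(m)>0$ and $v_s(m+1)/v_s(m)\to1/b$. Hence $v_s(m_0)\le\frac23v_s(m_1)$ for all $m_1<m_0$ once $m_0$ is large. By the triangle inequality, the sum of the two errors has $L^2$ norm at least $(1-\sqrt{2/3})\,v_s(m_1)^{1/2}$. Now use Proposition 1 and (2.2). ∎

## 4. The Order of the Variance for More Than Two Nets

Three errors can cancel exactly even when their laws are skewed. Distributions that admit a coupling with constant sum are called *jointly mixable* (Wang and Wang (2016)). We need this property for vector distributions close to the uniform distribution $U$ on $[-1,1]^d$.

**Lemma 3.** *For $d\ge1$ and $p\ge3$ there is $\varepsilon\in(0,1)$ with the following property. If $\mu_1,\dots,\mu_p$ are probability measures on $[-3/2,3/2]^d$ with mean zero and $\mu_j\ge(1-\varepsilon)U$, then there are random vectors $V_j\sim\mu_j$ with $V_1+\dots+V_p=0$.*

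**Proof.** Equip $H=\{(x,y,z)\in(\mathbb R^d)^3:x+y+z=0\}$ with the measure $dx\,dy$, which is symmetric in the three vectors. Let $\gamma_0$ have density $\prod_{i=1}^d\frac12\max(|x_i|,|y_i|,|z_i|)$ on the part of $H$ where $x,y,z\in[-1,1]^d$. For $d=1$ this is the density of Gerow and Robson; see Bubenik and Holbrook (2007). All three marginals of $\gamma_0$ are $U$, because for $0\le x\le1$,
$$\int_{-1}^{1-x}\max(x,|y|,|x+y|)\,dy=\frac{1-x^2}2+x^2+\frac{1-x^2}2=1.$$

We first perturb one marginal. Let $\nu$ be a probability measure on $[-3/2,3/2]^d$ with mean zero, and put $\zeta=\nu-U$. Fix a smooth even probability density $\varphi$ supported where $1/16\le|\xi_i|\le1/8$ for all $i$.

For a signed measure $\lambda$, let $\Theta_1\lambda$ be the image of $\lambda(dx)\varphi(\xi)d\xi$ under
$$(x,\xi)\mapsto(x,\,-x/2+\xi,\,-x/2-\xi).$$
Its marginals have the form $(\lambda,T\lambda,T\lambda)$, which defines the operator $T$. Define $\Theta_2$ and $\Theta_3$ in the same way, with $x$ in the second and third places.

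For $k\ge1$, the measure $T^k\zeta$ is supported in $[-7/8,7/8]^d$ and has density
$$y\mapsto\int E\varphi\big(y-\eta_k-(-\tfrac12)^kx\big)\,\zeta(dx).$$
Here $\eta_k=\sum_{j=1}^{k-1}(-\frac12)^j\xi^{(j)}$, with independent $\xi^{(j)}$ of density $\varphi$. Since $\zeta$ annihilates affine functions, Taylor's theorem bounds this density by $C4^{-k}$, with $C$ depending only on $d$. We may thus define
$$\lambda=\sum_{k\ge0}\frac{(-2)^k+2}3\,T^k\zeta,\qquad\lambda'=\sum_{k\ge0}\frac{(-2)^k-1}3\,T^k\zeta.$$
Comparing coefficients gives $\lambda+2T\lambda'=\zeta$ and $\lambda'+T\lambda+T\lambda'=0$. Therefore
$$\gamma=\gamma_0+\varepsilon_0(\Theta_1\lambda+\Theta_2\lambda'+\Theta_3\lambda')$$
has marginals $((1-\varepsilon_0)U+\varepsilon_0\nu,\,U,\,U)$.

It remains to make $\gamma$ nonnegative. We have $\Theta_1\nu\ge0$. The measures $\lambda-\nu$ and $\lambda'$ are supported in $[-1,1]^d$ and have densities bounded in terms of $d$. Their images under the $\Theta_j$ have bounded densities on $H$. On the supports of those images, $1/16\le\max(|x_i|,|y_i|,|z_i|)\le1$ for all $i$, so $\gamma_0$ has density at least $32^{-d}$ there. Hence $\gamma\ge0$ for some $\varepsilon_0\in(0,1)$ depending only on $d$.

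The coupling $\gamma_0$ also shows that a vector with law $U$ is a sum of two such vectors. Splitting the last vector repeatedly extends $\gamma$ to $p$ vectors with sum zero, of which $p-1$ have law $U$.

Finally take $\varepsilon=\varepsilon_0/p$ and write $\mu_j=(1-\varepsilon)U+\varepsilon\nu_j$. Choose $j$ uniformly at random, and use the coupling with $(1-\varepsilon_0)U+\varepsilon_0\nu_j$ in place $j$ and $U$ elsewhere. The resulting marginals are $\mu_1,\dots,\mu_p$. ∎

In the next lemma, $\|\cdot\|$ is the operator norm for the maximum norm on $\mathbb R^d$.

**Lemma 4.** *For $d\ge1$ and $\varepsilon>0$ there is $\delta\in(0,1/10]$ with the following property. Let $u\sim U$, and let $F:[-1,1]^d\to\mathbb R^d$ be continuously differentiable with $EF(u)=0$ and $\|DF-\mathrm{Id}\|\le\delta$. Then $F$ is injective, and the law of $F(u)/(1-2\delta)$ is supported in $[-3/2,3/2]^d$ and dominates $(1-\varepsilon)U$.*

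**Proof.** The map $u\mapsto F(u)-u$ is $\delta$-Lipschitz with mean zero. So $F$ is injective and $|F(u)-u|_\infty\le2\delta$, which gives the support. If $|y|_\infty\le1-2\delta$, then $u\mapsto y+u-F(u)$ is a contraction of the cube, so $y$ lies in the image of $F$. Since $0<|\det DF|\le(1+\delta)^d$, the law dominates $[(1-2\delta)/(1+\delta)]^dU$. ∎

### 4.1. One-dimensional case

**Theorem 4.** *Let $q\ge1$. For all large $m$ there is a coupled union of three $(0,m,1)$-nets such that*
$$\mathrm{Var}(\hat I_n)\le C\,\sup|f^{(q)}|^2\;n^{-2q-1}\quad\text{for all }f\in C^q,$$
*where $C$ depends only on $b$ and $q$.*

**Proof.** Fix a power $d\ge q$ of $b$. Take $\varepsilon$ from Lemma 3 with $p=3$, and then $\delta$ from Lemma 4. Choose polynomials $g_0,\dots,g_{d-1}$ of degree $d$ with $g_i'(j)=\delta_{ij}$ for $0\le j<d$. Together with the constants, they span the polynomials of degree at most $d$.

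For a power $M$ of $b$, let $F_i(u)$ be
$$2M\sum_{j=0}^{d-1}g_i\Big(j+\frac{u_j}{2M}\Big)$$
minus its mean. Then $\partial_jF_i=\delta_{ij}+O(1/M)$. Fix $M$ so large that $\|DF-\mathrm{Id}\|\le\delta$. Lemmas 3 and 4 give three vectors $u,u',u''$, each uniform on $[-1,1]^d$, with
$$F(u)+F(u')+F(u'')=0.\tag{4.1}$$

If $N\ge dM$, the centers can be partitioned into $N/d$ groups of the form $\{z+jMh:0\le j<d\}$. In each group, use an independent copy of $(u,u',u'')$ for the offsets of the three nets. Each net then has independent uniform offsets, as (2.1) requires.

By (4.1), the sum of any polynomial of degree at most $d$ over the $3d$ points of a group is almost surely constant. These points lie in an interval of length $dMh$. By Taylor's theorem, the sum of $f$ over them has variance at most $Ch^{2q}\sup|f^{(q)}|^2$. Adding over the independent groups and dividing by $n^2$ proves the theorem. ∎

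**Remark 2.** The passage from local exactness to the variance bound is that of Haber (1969). By Bakhvalov's lower bound, every randomized method using $n$ function values has mean square error at least $cn^{-2q-1}$ for some $f$ in the unit ball of $C^q$; see Novak (1988), Section 2.2.4. Theorem 4 is therefore optimal among all such methods.

### 4.2. Multidimensional case

For $s\ge2$ the centers are random, and they carry most of the variance. We use the folds of Owen (2008) to make their contribution much smaller than the fluctuation of the offsets. We then take two folded families and let the offsets of each cancel the contribution of the centers of the other.

Fix $q\ge2$ and put
$$k^*=\lfloor m/s\rfloor,\qquad\ell=\lfloor m/(3s^2)\rfloor.$$
A *box* is an elementary cube $\Delta$ of side $b^{-\ell}$, and $o_\Delta$ is its lower corner. Let $g$ be the column vector of all monomials in $s$ variables with total degree between 1 and $q-1$. Define
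$$g_\Delta(x)=g(b^\ell(x-o_\Delta))\,1_\Delta(x).$$

For $v\subseteq\{1,\dots,s\}$, let $\rho_v$ reflect the coordinates in $v$ within each elementary cube of side $b^{-k^*}$. This map complements the digits after the $k^*$th, so it preserves the law of a scrambled net and of its centers. Put
$$R_\Delta(z)=E\Big[S\Big(\sum_vg_\Delta\circ\rho_v\Big)\,\Big|\,z\Big],$$
and let $R(z)$ be the vector formed by all the $R_\Delta(z)$. It has mean zero and takes finitely many values. The next lemma is a higher-moment version of Owen's folding estimate, for the functions needed here.

**Lemma 5.** *For each $a\ge2$, every component of $R(z)$ has $L^a$ norm $O(m^{s-1}b^{(s+1)\ell-k^*-m/2})$.*

**Proof.** A component of $g_\Delta$ is a product $\prod_rg_r(x^r)$. Within each elementary interval of length $b^{-\ell}$ we have $g_r=O(1)$, $g_r'=O(b^\ell)$ and $g_r''=O(b^{2\ell})$. Summing over $v$ replaces $g_r$ by $\bar g_r=g_r+g_r\circ\rho$, where $\rho$ is the one-dimensional reflection.

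Write the nested ANOVA decomposition $\bar g_r=\sum_{k\ge0}\beta_{rk}$. Here $\beta_{r0}$ is the mean, and $\beta_{rk}$ is the difference between the local averages at scales $b^{-k}$ and $b^{1-k}$. For $k\le k^*$, $\beta_{rk}$ is twice the corresponding term for $g_r$, so $|\beta_{rk}|\le Cb^{\ell-k}$. On each elementary interval of length $b^{-k^*}$,
$$\bar g_r'(x)=g_r'(x)-g_r'(\rho x)=O(b^{2\ell-k^*}).$$
Thus $|\beta_{rk}|\le Cb^{\ell-k^*}b^{\ell-k}$ for $k>k^*$.

For $\kappa=(k_1,\dots,k_s)$, put $\beta_\kappa=\prod_r\beta_{rk_r}$ and $|\kappa|=\sum_rk_r$. The net property gives $S(\beta_\kappa)=0$ when $|\kappa|\le m$. If $|\kappa|>m$, some $k_r$ exceeds $k^*$, and so
$$\sup|\beta_\kappa|\le Cb^{(s+1)\ell-k^*-|\kappa|}.$$

For such a $\kappa$, condition on the permutations of level less than $k_r$ in each coordinate $r$. For $k_r\ge1$, the factor $\beta_{rk_r}(x_i^r)$ is then a function of one permutation and has mean zero. So $\beta_\kappa(x_i)$ and $\beta_\kappa(x_{i'})$ are conditionally orthogonal unless $a_i$ and $a_{i'}$ share their first $k_r-1$ digits in every such coordinate. For each $i$, the net property leaves at most $b^s$ indices $i'$ of this kind. Proposition 2, applied conditionally, gives
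$$\|S(\beta_\kappa)\|_a\le CN^{1/2}\sup|\beta_\kappa|.$$
Since $\sum_{|\kappa|>m}b^{-|\kappa|}=O(m^{s-1}b^{-m})$, the lemma follows by summation and Jensen's inequality. ∎

We next write a small random vector as a sum of two Gaussian vectors. The Brownian embedding is in the spirit of Eldan (2016). The representation of a stochastic integral as an average of two Gaussian vectors appears in Song (2026, Lemma 2.4).

**Lemma 6.** *Let $R=(R_1,\dots,R_D)$ have mean zero and take finitely many values, and let $\tau>0$. Then $R$ can be coupled with vectors $G_1,G_2$, each with law $\mathcal N(0,\tau\,\mathrm{Id})$, so that for every $a\ge1$,*
$$P(G_1+G_2\ne R)\le\Big(\frac{C_a}\tau\sum_i\|R_i\|_{2a}^2\Big)^a,$$
*where $C_a$ depends only on $a$.*

**Proof.** The laws with mean zero on a given finite set form a polytope whose extreme points have affinely independent supports. Write the law of $R/2$ as a mixture of such laws, and select one at random according to the mixture. Its support is the vertex set of a simplex containing 0.

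Let $W$ be an independent Brownian motion in $\mathbb R^D$. Set $M_0=0$ and $dM_t=\Pi_t\,dW_t$, where $\Pi_t$ is the orthogonal projection onto the directions of the smallest face containing $M_t$. That is, $M$ moves as a Brownian motion in a face until it meets a smaller face, and it stops at a vertex at a finite time $T$. It is a bounded martingale, and the vertices carry only one law with mean zero. We may therefore take $R=2M_T$.

The matrices $2\Pi_t-\mathrm{Id}$ are orthogonal, so $W'_t=\int_0^t(2\Pi-\mathrm{Id})\,dW$ is also a Brownian motion. Put $G_1=W_\tau$ and $G_2=W'_\tau$. Their sum is $2M_\tau$, which equals $R$ when $T\le\tau$.

Before time $T$ the trace of $\Pi_t$ is at least 1, so $T\le\sum_i\langle M^i\rangle_\infty$. The Burkholder–Davis–Gundy and Doob inequalities give $\|T\|_a\le C_a\sum_i\|R_i\|_{2a}^2$. Now apply Markov's inequality. ∎

**Theorem 5.** *Let $s\ge2$. For every $(0,m,s)$-net $P$ there is a coupled union of $2^{s+1}$ copies of $P$ such that, for all $q\ge2$ and $f\in C^q$,*
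$$\mathrm{Var}(\hat I_n)\le C\|f\|_{C^q}^2\,n^{-2q/(3s^2)},$$
*where $C$ depends only on $b,s,q$. In particular, for $f\in C^\infty$ the variance decays faster than every power of $n$.*

**Proof.** First fix $q$ and let $m$ be large. Call an event *negligible* if its probability is $O(N^{-a})$ for every $a$, uniformly in $P$. We construct a coupling under which the total error for every $g_\Delta$ vanishes outside a negligible event.

A *family* consists of the $2^s$ point sets $\{\rho_vz_i+hu_{iv}/2\}_{i=1}^N$, where $z$ has the law of the centers of the scrambled version of $P$. Suppose that, for each fixed $v$, the $u_{iv}$ are independent and uniform given $z$. Then each set is a scrambled version of $P$, by (2.1). We write $S_v$ for its error.

*Step 1: linearizing the offsets.* The matrix $\int_{[0,1]^s}Dg\,Dg^T$ is positive definite. By convergence of Riemann sums, we can fix an integer $e$ with the following property. If $y_1,\dots,y_K$, where $K=b^{es}$, are chosen one from each elementary cube of side $b^{-e}$, then the matrix $A=(Dg(y_1),\dots,Dg(y_K))$ satisfies $AA^T\ge c\,\mathrm{Id}$.

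For large $m$ we have $\ell+e\le k^*$, so all elementary cubes of side $b^{-\ell-e}$ contain equally many centers. Given $z$, partition the centers in each box into $J=Nb^{-s\ell}/K$ groups, each with one center from every such subcube. For a group $\gamma$ in the box $\Delta$, let $A_\gamma$ be the matrix above for the points $b^\ell(z_i-o_\Delta)$, $i\in\gamma$.

Put $d=Ks$ and $\theta=b^\ell h/2$. For $u=(u_i)_{i\in\gamma}\in[-1,1]^d$, let $H_{\gamma v}(u)$ be
$$\theta^{-1}\sum_{i\in\gamma}g_\Delta(\rho_vz_i+hu_i/2)$$
minus its mean over $u$. Then $DH_{\gamma v}=A_\gamma+O(b^{\ell-k^*})$. The map
$$F_{\gamma v}(u)=u+A_\gamma^T(A_\gamma A_\gamma^T)^{-1}[H_{\gamma v}(u)-A_\gamma u]$$
has mean zero and satisfies $A_\gamma F_{\gamma v}=H_{\gamma v}$ and $DF_{\gamma v}=\mathrm{Id}+O(b^{\ell-k^*})$.

Take $\varepsilon$ from Lemma 3 with $p=2^s$, and take $\delta$ from Lemma 4 for $\varepsilon/2$. For large $m$, Lemma 4 applies to every $F_{\gamma v}$. Let $\mu_{\gamma v}$ be the law of $F_{\gamma v}(u)/(1-2\delta)$.

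To construct a family, it suffices to draw vectors $V_{\gamma v}\sim\mu_{\gamma v}$ that are independent over $\gamma$ for each fixed $v$, given $z$. The offsets are then $F_{\gamma v}^{-1}((1-2\delta)V_{\gamma v})$. With $\theta'=(1-2\delta)\theta$, we have the exact identity
$$\sum_vS_v(g_\Delta)=R_\Delta(z)+\theta'\sum_{\gamma\text{ in }\Delta}A_\gamma\sum_vV_{\gamma v}.\tag{4.2}$$

*Step 2: extracting a Gaussian part.* Let $\Gamma$ be the law $\mathcal N(0,m^{-2}\mathrm{Id})$ conditioned on $[-1,1]^d$. Choose $\omega=cm^{-d}$ so that $\omega\Gamma\le(\varepsilon/2)U$. Then
$$\mu_{\gamma v}=\omega\Gamma+(1-\omega)\mu'_{\gamma v},$$
where the $\mu'_{\gamma v}$ satisfy the hypotheses of Lemma 3.

Mark each group independently with probability $\omega$. Independently in each unmarked group, draw $V_{\gamma v}\sim\mu'_{\gamma v}$ with $\sum_vV_{\gamma v}=0$. These groups contribute nothing to the last term of (4.2).

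In the marked groups we shall draw vectors $Z_{\gamma v}$ that, for each fixed $v$, are independent $\mathcal N(0,m^{-2}\mathrm{Id})$ given $z$ and the marks. We put $V_{\gamma v}=Z_{\gamma v}$ if this lies in $[-1,1]^d$, and otherwise draw $V_{\gamma v}$ afresh from $\Gamma$. This gives the law $\Gamma$ exactly. The probability that any fresh draw is needed is $O(Ne^{-m^2/2})$, which is negligible.

By Chernoff's bound, every box has at least $\omega J/2$ marked groups, outside a negligible event. On that exceptional event, draw all the $Z_{\gamma v}$ independently. Otherwise, for every box,
$$\Sigma_\Delta=\frac{\theta'^2}{m^2}\sum_{\text{marked }\gamma\text{ in }\Delta}A_\gamma A_\gamma^T\ \ge\ \tau\,\mathrm{Id},\qquad\tau=c\,m^{-d-2}b^{(2-s)\ell-m}.\tag{4.3}$$

*Step 3: one family.* Suppose we are given vectors $G_1,G_2$ of the same dimension as $R$, each with law $\mathcal N(0,\tau\,\mathrm{Id})$. Assume that the pair is independent of $z$, the marks and the draws in the unmarked groups.

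Choose two subsets $v_1\ne v_2$. Draw independent vectors $\eta_\Delta\sim\mathcal N(0,\Sigma_\Delta-\tau\,\mathrm{Id})$, and put
$$Y_{1\Delta}=-G_{1\Delta}+\eta_\Delta,\qquad Y_{2\Delta}=-G_{2\Delta}-\eta_\Delta.$$
For each $j=1,2$, the $Y_{j\Delta}$ are independent $\mathcal N(0,\Sigma_\Delta)$ given $z$ and the marks. Draw the $Z_{\gamma v_j}$ from the conditional law of independent $\mathcal N(0,m^{-2}\mathrm{Id})$ vectors, given that
$$\theta'\sum_{\text{marked }\gamma\text{ in }\Delta}A_\gamma Z_{\gamma v_j}=Y_{j\Delta}\quad\text{for all }\Delta.$$
The right sides have the joint law that the left sides would have without conditioning. Hence the $Z_{\gamma v_j}$ have the required law.

Arrange the remaining $2^s-2$ subsets in pairs, and use opposite Gaussian vectors within each pair. All $2^s$ point sets are now scrambled versions of $P$. Outside a negligible event, (4.2) becomes
$$\sum_vS_v(g_\Delta)=R_\Delta(z)-G_{1\Delta}-G_{2\Delta}\quad\text{for all }\Delta.\tag{4.4}$$

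*Step 4: two families.* The vector $R$ has $O(b^{s\ell})$ components. By Lemma 5 and (4.3), for each $a\ge1$,
$$\frac1\tau\sum_i\|R_i\|_{2a}^2=O(m^{2s+d}b^{4s\ell-2k^*})=O(m^{2s+d}N^{-2/(3s)}).$$
Apply Lemma 6, and then draw $z$ from its conditional law given the value of $R(z)$. This yields a triple $(z,G_1,G_2)$ with $G_1+G_2=R(z)$ outside a negligible event. Let $(z',G_1',G_2')$ be an independent copy.

Build one family from $z$ and $(G_1',G_2')$, and another from $z'$ and $(G_1,G_2)$, using fresh randomness for all other draws. The independence required in Step 3 holds for each family. Adding the two identities (4.4), we find that the total error for every $g_\Delta$ is zero outside a negligible event.

Each net also integrates the indicators of boxes exactly. So outside a negligible event, $\hat I_n=I$ for all functions that are polynomials of degree less than $q$ on each box.

*Step 5: conclusion.* Choose $m_2<m_3<\cdots$, depending only on $b$ and $s$, so that for $m\ge m_q$ the construction for $q$ is available and fails with probability at most $N^{-q}$. Use that construction when $m_q\le m<m_{q+1}$, and use any coupling when $m<m_2$.

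Now fix any $q$ and let $m\ge m_q$. With probability at least $1-N^{-q}$, the rule is exact for piecewise polynomials of degree less than $q$. Taylor approximation on each box gives
$$\mathrm{Var}(\hat I_n)\le C\|f\|_{C^q}^2\,(b^{-2q\ell}+N^{-q}),$$
which is the stated bound. The finitely many smaller values of $m$ are covered by enlarging $C$. ∎

## 5. An Example: Two Faure Nets

For $s\ge3$, the skewness of a scrambled net can be so large that a second net gains at most logarithmic factors.

Let $b\ge s\ge3$ with $b$ prime. The first $b^m$ points of the sequence of Faure (1982) form a $(0,m,s)$-net. They are indexed by $i=(i_1,\dots,i_m)\in\mathbb Z_b^m$ and have digits
$$a_{irk}=\sum_{j=k}^m\binom{j-1}{k-1}(r-1)^{j-k}\,i_j\pmod b,\tag{5.1}$$
with $0^0=1$. Dividing the sequence into consecutive blocks of $b^m$ points gives digital shifts of this net, so all these blocks have the same scrambled law. We call any of them a *Faure net*. Consider
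$$f(x)=\sum_{1\le r<r'\le3}(x^r-1/2)(x^{r'}-1/2).\tag{5.2}$$

**Theorem 6.** *Let $b\ge s\ge3$ with $b$ prime, and let $m=2b^e-1$ for an integer $e\ge1$. For the integrand (5.2), every coupled union of two Faure $(0,m,s)$-nets satisfies*
$$c\,n^{-3}(\log n)^{-2}\le\mathrm{Var}(\hat I_n)\le C\,n^{-3}\log n,$$
*where $c$ and $C$ depend only on $b$.*

**Proof.** For one scrambled net, let $y_r=(x_i^r-1/2)_i\in\mathbb R^N$ and $\Sigma_r=Ey_ry_r^T$. Then
$$S=y_1^Ty_2+y_2^Ty_3+y_3^Ty_1.$$
Each term is the error for $f_2$ on a scrambled $(0,m,2)$-net. Proposition 1 gives $\|S\|_2^2=O(m/N)$, which proves the upper bound. Each scrambled digit depends on one permutation, so Proposition 2 also gives
$$\|S\|_4^2=O(m/N).\tag{5.3}$$

The vectors $y_r$ are independent, and $-y_r$ has the law of $y_r$. In the expansion of $S^3$, only the product of the three different terms can have nonzero mean. Thus
$$ES^3=6\,\mathrm{tr}(\Sigma_1\Sigma_2\Sigma_3).$$
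The $(i,i')$ entry of $\Sigma_r$ depends only on the number of leading digits shared by $a_i^r$ and $a_{i'}^r$. By (5.1), it is a function of $i-i'$. The characters $\chi$ of $\mathbb Z_b^m$ are therefore common eigenvectors of the $\Sigma_r$, with eigenvalues
$$\lambda_r(\chi)=\frac1NE\Big|\sum_i\chi(i)(x_i^r-1/2)\Big|^2\ge0.$$
It follows that $ES^3\ge6\lambda_1(\chi)\lambda_2(\chi)\lambda_3(\chi)$ for every $\chi$.

Put $k=b^e$. By Lucas' theorem, $\binom{j-1}{k-1}\equiv0\pmod b$ for $k<j\le2k-1=m$. Hence $a_{irk}=i_k$ in every coordinate $r$. Take $\chi(i)=\omega^{i_k}$, where $\omega$ is a primitive $b$th root of unity.

Expand $x_i^r-1/2=\sum_jb^{-j}(x_{irj}-(b-1)/2)$. Different permutations make orthogonal contributions to the sum defining $\lambda_r(\chi)$, so we get a lower bound by keeping only the $b^{k-1}$ permutations of level $k$. Each string of $k$ leading digits occurs $N/b^k$ times. For a uniform permutation $\pi$, this gives
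$$\lambda_r(\chi)\ge\frac1N\,b^{k-1}\,b^{-2k}\Big(\frac N{b^k}\Big)^2E\Big|\sum_{t=0}^{b-1}\omega^t\pi(t)\Big|^2.$$
The last expectation is positive, as the identity permutation shows. Since $b^{2k}=bN$, we obtain $\lambda_r(\chi)\ge cN^{-1/2}$, and so $ES^3\ge cN^{-3/2}$.

Lemma 1 and (5.3) now give $\|S_1+S_2\|_2\ge cN^{-1/2}/m$. The lower bound follows from (2.2). ∎

## 6. Discussion

For $s=1$ the effect of coupling is now known exactly. The table gives the order of the worst variance over the unit ball of $C^q$, under the best coupling of nets of equal size.

| Number of nets | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
| 1 | $n^{-3}$ | $n^{-3}$ | $n^{-3}$ |
| 2 | $n^{-3}$ | $n^{-5}$ | $n^{-6}$ |
| 3 | $n^{-3}$ | $n^{-5}$ | $n^{-2q-1}$ |

The first row follows from (3.1) and Lemma 3 of Yue (1999). The entry $n^{-5}$ in the second row is attained by the rule of Haber (1967). The other entries follow from Theorems 1, 2 and 4, the bound after (2.2), and Bakhvalov's lower bound.

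For two nets, Theorems 3 and 6 show that the power of $n$ in (1.1) cannot be improved in general, even by choosing the dependence. We have not determined the best order for two nets of equal size when $s=2$, or for the most favorable nets when $s\ge3$.

In any dimension $s\ge2$ where $(0,m,s)$-nets exist for all $m$, the least number of nets of equal size that gives every polynomial order on $C^\infty$ lies between 3 and $2^{s+1}$. It would be interesting to know whether this number must grow with $s$. We make no claim that the exponent $2q/(3s^2)$ in Theorem 5 is optimal. It improves on box folding only for integrands much smoother than those required by Owen (2008).

Our couplings are existence results, and we have not studied the cost of sampling from them. We have also treated only $\lambda=1$ and $t=0$ among the $(\lambda,t,m,s)$-nets. For $t>0$ the offsets in (2.1) can be dependent, so the constructions would need to be changed.
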